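# A recurrent neural network trained with noisy patterns in arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy saving learning rule is studied for one neuron with $n$ inputs, trained on $p\le\alpha n$ random binary words, where $\alpha<1$. The order of the words, and the errors in the neuron's own bit, are chosen adversarially; all other bits are correct. The weights are known to stay bounded. It is shown that, for typical words, the largest attainable weight vector has norm $e^{\Theta(n)}$ when $p$ is proportional to $n$. For general $p$ the logarithm of this norm, measured in units of $n^{-1/2}$, is at least of order $p/n^{1/3}+p^2/n$, up to an additive constant. If the mean activity is subtracted from the inputs, the logarithm is of order $p/n^{1/2}+p^3/n^2$ for large $p/\sqrt n$. For this centred rule the upper and lower bounds agree within a factor $O(\log^5n)$.

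**Keywords:** recurrent neural network, energy saving learning rule, noisy patterns, training order, Kaczmarz method, products of projections

## 1. Introduction

The aim of this article is to find out how far the stability of a network with ever changing synapses depends on the randomness of its training.

Heerema and van Leeuwen [1] considered a network that hears noisy versions of $p$ words and adapts its synapses to each of them, using the energy saving rule of [2]. They found that the weights go on fluctuating around fixed averages. Their expression for the averages was later corrected by van Leeuwen and Wemmenhove [3]. In both articles the words and the errors are drawn independently at every step. Actual experience need not be so obliging: words come in runs, and errors depend on what came before. One would therefore like a stability theorem that holds for every sequence.

A qualitative theorem of this kind exists. The global form of the rule is Kaczmarz's method [4] of projection onto hyperplanes, and projections onto finitely many hyperplanes stay bounded in any order. This goes back to Aharoni, Duchet and Wajnryb [5] and Meshulam [6], with recent extensions by Bauschke and Tung [7]. Güntürk and Thao [8] proved the related fact that a path of projections onto finitely many linear subspaces of a Euclidean space has bounded length. To our knowledge, the size of these bounds for random words has not been determined. Since random words are linearly independent, with room to spare, one might expect it to be modest.

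It turns out to be exponential when the number of words is a fixed fraction $\alpha<1$ of the number $n$ of inputs. It suffices that one bit, that of the receiving neuron, is sometimes wrong, provided that the order and the errors are chosen together. No polynomial bound is possible once $p\gg n^{1/3}\log n$.

The usual remedy for correlated inputs is to subtract their mean activity [9]. We determine how much this helps. For $p\le\sqrt n$ it gives a quasi-polynomial bound, whereas the original rule already reaches $\exp(cn^{1/6})$ at $p=\sqrt n$. For $p\gg\sqrt n\log n$ the centred rule has no polynomial bound either, and near $p=n^{3/4}$ a second, faster mechanism of growth takes over.

The article is arranged as follows. In section 2 we state the results and translate them into a question about lengths of paths. In section 3 we construct the unfavourable orders, and in section 4 we derive the upper bounds.

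## 2. The weights of a network trained in arbitrary order

### 2.1. The energy saving rule

Consider a neuron $i$ with $n$ adaptable inputs, none of which comes from itself. As in the simulations of [1], the threshold and the initial weights vanish and the margin parameter is $1$. On these inputs, word number $l$ is a vector $\xi^l\in\{0,1\}^n$. All bits are independent and equal to $1$ with probability $a$. Put
$$x_l=\xi^l-\rho\mathbf 1\qquad(l=1,\dots,p),$$
where $\rho=0$ for the *original* rule and $\rho=a$ for the *centred* rule. The presentation of word $l$ changes the weight vector according to
$$w\ \longmapsto\ w+\eta\,(\tau-w\cdot x_l)\,x_l,\qquad \eta=|x_l|^{-2}.\tag{1}$$
Here $\tau=\pm1$ encodes the presented state of neuron $i$. This bit may be wrong, so either sign is allowed at each step.

Let $R_t$ be the largest Euclidean norm $|w|$ attainable in at most $t$ steps, and let $R=\sup_tR_t$. We fix $a,\alpha\in(0,1)$ and let $1\le p=p(n)\le\alpha n$. A statement holds *typically* if its probability over the words tends to $1$ as $n\to\infty$. The letters $c,C$ denote positive constants depending only on $a$ and $\alpha$, whose values may change from line to line.

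**Theorem.** *Typically, the original rule satisfies*
$$c\Big(\frac p{n^{1/3}}+\frac{p^2}n\Big)-C\ \le\ \log(\sqrt n\,R)\ \le\ Cp,\tag{2}$$
*and the centred rule satisfies*
$$c\,\Phi-C\ \le\ \log(\sqrt n\,R)\ \le\ C\min\{p,\ (1+\Phi)\log^5n\},\qquad \Phi=\frac p{n^{1/2}}+\frac{p^3}{n^2}.\tag{3}$$
*If $p=\lfloor\alpha n\rfloor$ and $0<\vartheta<1/2$, there is a $c_\vartheta>0$ such that typically, for both rules,*
$$c_\vartheta\,n^{-3}\,t^{1/2-\vartheta}\le R_t\le C\sqrt{t/n}\qquad(1\le t\le e^{c_\vartheta n}).\tag{4}$$

The local rule of [1] has a constant learning rate $\eta$. It has the same $R$ whenever $0<\eta|x_l|^2\le1$ for all $l$. Indeed, repeating one of its steps converges to the step (1). Conversely, each of its steps is a convex combination of the affine map (1) and the identity. Thus (2) and (3) also hold for the rate $\eta=1/(Na)$ of [1], in a network of $N$ neurons with any fixed positive dilution.

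### 2.2. The length of a path

Put $u_l=x_l/|x_l|$. A *path* is a finite sequence of steps $v\mapsto v-\delta u_l$, with $\delta=u_l\cdot v$. Its *length* is $\sum|\delta|$. Its *loss* is $\Delta=\sum\delta^2$, which equals the decrease of $|v|^2$. Let $L$ be the supremum of the lengths of paths that start at a unit vector.

Suppose that the words $l_1,\dots,l_t$ are presented, and write $\Pi_s=I-u_{l_s}u_{l_s}^T$. Iteration of (1) gives
$$v\cdot w=\sum_{s=1}^t\frac{\tau_s}{|x_{l_s}|}\;u_{l_s}\cdot\Pi_{s+1}\cdots\Pi_t\,v.\tag{5}$$
The inner products on the right are the steps of the path from $v$ that uses the words in reverse order. Choosing the $\tau_s$ to be their signs, we find
$$L/\max_l|x_l|\ \le\ R\ \le\ L/\min_l|x_l|.\tag{6}$$
The same holds if both the training sequences and the paths are restricted to $t$ steps.

### 2.3. Typical words

Besides the inequalities of Hoeffding and Chernoff, we use the following standard facts [10, 11].

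- *Hanson–Wright.* Let $\zeta$ have independent centred subgaussian coordinates of variance $1$, and let $P$ be an orthogonal projector of rank $k$. Then $\big||P\zeta|^2-k\big|>tk$ has probability at most $2e^{-ct^2k}$ for $0<t\le1$.
- *Talagrand.* A convex $K$-Lipschitz function of independent bits deviates from its mean by more than $t$ with probability at most $Ce^{-ct^2/K^2}$.
- *Hypercontractivity.* A polynomial $f$ of degree at most two in our bits satisfies $\mathbb Ef^4\le C(\mathbb Ef^2)^2$. By the Paley–Zygmund inequality, $f^2\ge\frac12\mathbb Ef^2$ with probability at least $c$.
- The matrix with rows $\xi^l-a\mathbf 1$ typically has norm at most $C\sqrt n$.

Apply the first fact to the projector orthogonal to $\mathbf 1$ and to all words but one. Its rank is at least $(1-\alpha)n$. Hence, typically,
$$c\sqrt n\le\operatorname{dist}\big(x_l,\operatorname{span}\{x_k:k\ne l\}\big)\le|x_l|\le\sqrt n\qquad\text{for all }l.\tag{7}$$
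By (6), this gives $1\le L\le\sqrt nR\le CL$. The diagonal entries of an inverse Gram matrix are the inverse squares of such distances. The Gram matrix of the $u_l$ therefore has smallest eigenvalue at least $c/p$.

For comparison with the theorem, note that the pseudo-inverse solution $w^*$ consequently has norm at most $Cp/\sqrt n$. Without errors $|w-w^*|$ never increases, whatever the order. If the order is fixed and errors occur independently at a fixed rate, the same argument bounds $\mathbb Ew$, and (5) bounds the total variance by $Cp/n$. The growth in the theorem thus requires errors that are coordinated with the order.

It is convenient to allow larger steps. A *move* is a map $I-P_S$, where $P_S$ projects onto the span of a set $S$ of words. Its length is the norm of the displacement.

Moves can be imitated by paths. In one sweep through $S$, starting at $v\in\operatorname{span}S$, the vector is at some moment orthogonal to any given $u_l$ with $l\in S$. Hence $|u_l\cdot v|\le\sqrt{p\Delta}$. Squaring and summing gives $\Delta\ge c|v|^2/p^3$. So $Cp^4\log(2/\epsilon)$ steps approximate a move within $\epsilon<1$ in operator norm. All maps involved are contractions. It follows that $\nu$ moves from a unit vector can be replaced by
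$$C\nu p^4\log(2/\epsilon)\ \text{ steps, at a cost of at most }2\nu^2\epsilon\text{ in length}.\tag{8}$$
In particular, allowing moves does not increase $L$.

## 3. The construction of an unfavourable order

We arrange the words in levels. Each displacement at one level disturbs the level below, and we remove that disturbance by a long path before going on. Nested schedules of this kind are familiar from lower bounds for averaging dynamics [12]. The difficulty here is to gain a factor at every level although the random overlaps are small.

### 3.1. Levels and groups

For $p<n^{1/3}$ the lower bounds follow from $L\ge1$, so let $p\ge n^{1/3}$. Put $p'=\lfloor\varepsilon^2p\rfloor$, where the small constant $\varepsilon$ will be fixed in section 3.4. Until then the constants do not depend on it.

The first $\lfloor p/2\rfloor$ words form a set $F$. The next $p'$ words form the *reservoir*. They are followed by $J=\lfloor p'/M\rfloor$ *levels* of $M$ words. Each level consists of consecutive *groups* of $m$ words, where $m$ divides $M$.

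Let $\Pi=I-P_F$, of rank $n'\ge n/2$. Paths do not depend on the normalization of the words, so in this section we divide all $x_l$ by $\sqrt{a(1-a)n'}$. For the reservoir and the levels write
$$z_l=\Pi x_l=z_l^0+g,$$
where $g$ is the conditional mean given $F$. Since $\Pi$ annihilates the average of the words in $F$, the vector $-g$ is the projection of the average of their centred parts. Typically, therefore, $|g|^2\le C/p$.

Condition on $F$. Hanson–Wright, applied to $\sum_l\beta_lz_l^0$ for $\beta$ in a $1/4$-net of the unit sphere, shows that the Gram matrix of the $z^0_l$ is typically within $C\sqrt{p'/n}$ of $I$. The numbers $g\cdot z^0_l$ are independent, with variance $|g|^2/n'$. By the fourth moment bound and Chebyshev's inequality, the sum of their squares is typically at most $C/n$. The Gram matrix $G$ of the $z_l$ thus satisfies
$$\big\|G-I-|g|^2\mathbf 1\mathbf 1^T\big\|\le C\sqrt{p'/n},\qquad\|G-I\|\le C\varepsilon.\tag{9}$$

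For a group $B$, let $H_B$ be the span of all words before $B$. Let $\tilde x_l$, for $l\in B$, be the component of $x_l$ orthogonal to $H_B$. These vectors form a basis of a space $W_B$, and we denote the dual basis of $W_B$ by $f_l$.

The spaces $W_B$ are mutually orthogonal. Within a group, the Gram matrix of the $\tilde x_l$ is a Schur complement in a principal submatrix of $G$. For small $\varepsilon$, the Gram matrices of all the $\tilde x_l$ and of all the $f_l$ therefore have their eigenvalues in $[1/2,2]$.

### 3.2. The sweeps through a group

Start at $y\in W_B$. A *sweep* makes one step with each word of $B$. This subtracts a vector $\sum_{l\in B}\delta_lx_l$, with coefficient vector $\delta\in\mathbb R^m$. After each sweep we project off $H_B$, which brings us back to $W_B$. We shall find sweeps whose coefficient vectors satisfy
$$\sum_s|\delta^{(s)}|\ \ge\ c\sqrt m\,\sum_{l\in B}|f_l\cdot y|.\tag{10}$$
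For $m=1$ a single step does this, for either rule. For the original rule we now prove (10) for every multiple $m$ of $4$ above a suitable constant. We exploit the slowness of cyclic sweeps through equally correlated vectors, a phenomenon known from coordinate descent [13].

Put $\beta_l=f_l\cdot y$ and $t_l=\min(l,m-l)$. We first number the words of $B$ in such a way that
$$\Big|\sum_{l=1}^m\beta_lt_l\Big|\ge\frac m{20}\|\beta\|_1.\tag{11}$$
To see that this is possible, let $Z$ be the maximum of the left side over all numberings. Averaging over the numberings gives $Z\ge\frac m4|\sum\beta_l|$. Next compare the numberings in which $\beta$ and $t$ are similarly and oppositely ordered. In terms of decreasing rearrangements, the two sums differ by
$$\sum_{l\le m/2}(\beta_{(l)}-\beta_{(m+1-l)})(t_{(l)}-t_{(m+1-l)})\ge\frac m4\|\beta-\beta_*\mathbf 1\|_1 ,$$
where $\beta_*$ is a median. Here we used Chebyshev's sum inequality and the fact that the differences of $t$ add up to $m^2/8$. Now (11) follows from $\|\beta\|_1\le2\|\beta-\beta_*\mathbf 1\|_1+|\sum\beta_l|\le20Z/m$.

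Let $U$ be the lower triangular part, including the diagonal, of the Gram matrix of the $x_l$ in $B$. Its entries are at most $C$. By Hoeffding's inequality, those below the diagonal are typically $\omega+o(1)$, uniformly, with $\omega=an/((1-a)n')$. Let $Y$ be the matrix with rows $\tilde x_l$, so that $y=Y^T\beta$. A forward sweep has
$$\delta=U^{-1}Yy,\qquad|\delta|\ge c|y|/m.\tag{12}$$
Together with the projection, it acts on $W_B$ as the contraction $A=I-Y^TU^{-1}Y$. A backward sweep acts as $A^T$. The form $\mathcal E(y)=|y|^2-|Ay|^2$ is at least the loss in the sweep, so $\mathcal E(y)\ge c|\delta|^2$.

Let $\sigma$ consist of $m/2$ entries $1$ followed by $m/2$ entries $-1$. Define $\varphi\in W_B$ by $Y\varphi=U\sigma$. For large $m$ and $n$,
$$\|Y\varphi-\omega t\|_\infty\le\omega m/80,\qquad|\varphi|\le Cm^{3/2}.\tag{13}$$
Since $\sum\sigma_l=0$, only the centred parts of the words contribute to $\sum\sigma_lx_l$. Hence
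$$\mathcal E(\varphi)\le2\sigma^TU\sigma=\Big|\sum\sigma_lx_l\Big|^2+\sum|x_l|^2\le Cm.$$

Put $\psi=\varphi-(A^TA)^k\varphi$. The spectral theorem gives $\mathcal E(\psi)\le\mathcal E(\varphi)\le Cm$ and $|\psi|^2\le k\,\mathcal E(\varphi)\le Ckm$. The first bound means that $Y\psi=U\delta$ with $|\delta|\le C\sqrt m$. Consequently
$$|(Y\psi)_l-(Y\psi)_{l'}|\le C\sqrt{m(|l-l'|+1)}+o(1)\,m .$$
An entry of $Y\psi$ of modulus above $\omega m/80$ would thus force at least $cm$ entries of modulus above $cm$, and so $|\psi|^2\ge cm^3$. This is impossible for $k\le c_1m^2$, if the constant $c_1$ is small enough.

For these $k$, equations (11) and (13) give $|y\cdot(A^TA)^k\varphi|\ge\omega m\|\beta\|_1/40$. Therefore
$$|(A^TA)^ky|\ge c\|\beta\|_1/\sqrt m.$$
We now alternate forward and backward sweeps $\lfloor c_1m^2\rfloor$ times and add up (12). The result is (10).

### 3.3. The direct transfer

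Let $B$ be a group in level $j+1$, and let $d=\sum_{l\in B}\delta_lx_l$. We want to turn $d$, by at most two moves with words of level $j$ or earlier, into a vector $d'$ such that
$$\sum_{l\in\text{level }j}|f_l\cdot d'|\ \ge\ \Theta\,|\delta|.\tag{14}$$
The factor $\Theta$ must serve for all groups and all $\delta$.

The first possibility is to take $d'=d$. Condition on the words up to level $j$. Arrange the $f_l$ of that level in pairs. From each pair form a combination orthogonal to $\mathbf 1$, with a unit coefficient vector. The resulting $\lfloor M/2\rfloor$ vectors $f'_k$ again have Gram eigenvalues in $[1/2,2]$. The seminorm $\mathcal N(\delta)=\sum_k|f'_k\cdot d|$ is at most the left side of (14).

For a fixed unit vector $\delta$, each $f'_k\cdot d$ is centred and has variance $|f_k'|^2/n'$. So $\mathbb E\mathcal N(\delta)$ is of order $M/\sqrt n$. As a function of the bits of $B$, $\mathcal N(\delta)$ is convex and $C\sqrt{M/n}$-Lipschitz. By Talagrand's inequality it lies between $cM/\sqrt n$ and $CM/\sqrt n$, except with probability $Ce^{-cM}$.

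A net of small constant mesh on the unit sphere has at most $C^m$ points, and two-sided bounds on a seminorm extend from such a net to the sphere. Taking a union bound over the net and the groups, we find that (14) typically holds with
$$\Theta=cM/\sqrt n,\qquad\text{provided that } M\ge n^{1/3}\text{ and }M\ge C_0m,\tag{15}$$
for a suitable integer constant $C_0$.

### 3.4. The transfer through the reservoir

The second possibility is to select those reservoir words that pass the disturbance on with the same sign. Assume that $p\ge n^{2/3}$ and $M\le\min(\sqrt n,p^2/n)$.

Let $s$ and $e$ be unit vectors in the spans of the $z_l$ of level $j$ and of level $j+1$, respectively. By (9), the block of $G$ between the reservoir and a level has norm at most $C\sqrt{p'/n}+C\sqrt{p'M}/p\le C\sqrt{p'/n}$. Thus, with sums over the reservoir,
$$\sum(z_l\cdot s)^2\le Cp'/n,\qquad\sum(z_l\cdot e)^2\le Cp'/n.\tag{16}$$
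We claim that typically, for all such $s$ and $e$,
$$\sum|z_l\cdot s|\,|z_l\cdot e|\ge cp'/n.\tag{17}$$

Condition on $F$ and on the levels. By Hoeffding's inequality, their $z_l$ typically satisfy $\|z_l\|_\infty\le|g|+C\sqrt{\log n/n}$. Hence $\|e\|_\infty\le2\sqrt M\max\|z_l\|_\infty\le1/2$.

For a reservoir word, $(z_l\cdot s)(z_l\cdot e)=(x_l\cdot s)(x_l\cdot e)$ is a quadratic polynomial in its centred bits. The terms with two different bits are orthogonal to each other and to all the rest. The mean square of the polynomial is therefore at least
$$\frac1{n'^2}\sum_{k<k'}(s_ke_{k'}+s_{k'}e_k)^2=\frac{1+(s\cdot e)^2-2\sum_ks_k^2e_k^2}{n'^2}\ge\frac1{2n^2}.$$
Each term of (17) thus exceeds $c/n$ with probability at least $c$. By Chernoff's inequality, (17) holds for fixed $s,e$ except with probability $e^{-cp'}$.

By (16), the sum in (17) is $Cp'/n$-Lipschitz in each of $s$ and $e$. Nets of small constant mesh, with $C^{2M}$ pairs of points, therefore suffice. Since $M=o(p')$, a union bound over the nets and the levels proves the claim.

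Let $T$ be the set of reservoir words on which $(z_l\cdot s)(z_l\cdot e)$ has the sign that contributes most to (17). The inverse Gram matrix of these $z_l$ is within $C\varepsilon$ of $I$. If $P'_T$ projects onto their span, (16) and (17) give
$$|s\cdot P_T'e|\ge(c-C\varepsilon)\,p'/n.\tag{18}$$
We now fix $\varepsilon$ so small that the right side is at least a positive constant times $p/n$.

Let $f$ be the sum of the $f_l$ of level $j$, so that $|f|\ge\sqrt{M/2}$. Let $P'_j$ project onto the span of the $z_l$ of that level. The vector $f$ is obtained from some $s'$ in this span by projecting off the earlier words, and (9) gives $|s'|\le2|f|$. From $|f|^2=f\cdot s'=P_j'f\cdot s'$ we obtain $|P'_jf|\ge|f|/2$.

Take $s$ along $P'_jf$ and $e$ along $\Pi d$, and note that $|\Pi d|\ge|\delta|/2$. Apply to $d$ the move with $F\cup T$, and then the move with $F$ and level $j$. This produces
$$d'_T=(I-P_j')(I-P_T')\Pi d.$$
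As $f$ is orthogonal to $F$ and to the reservoir, $f\cdot(d'_T-d'_\emptyset)=P_j'f\cdot P_T'\Pi d$. By (18), one of the two vectors $d'_T$ and $d'_\emptyset$ satisfies (14) with
$$\Theta=c\,\frac pn\sqrt M,\qquad\text{provided that }p\ge n^{2/3}\text{ and }M\le\min(\sqrt n,p^2/n).\tag{19}$$

### 3.5. The recursion

Suppose that $\lambda_j$ has the following property. For each group $B$ of level $j$, every $y\in W_B$ can be taken to $0$ by moves that use only $B$ and earlier words, with total length at least $\lambda_j\sum_{l\in B}|f_l\cdot y|$. A single move shows that we may take $\lambda_1=c/\sqrt m$.

For a group $B$ of level $j+1$, perform the sweeps of section 3.2. After each sweep, replace the projection off $H_B$ by the following operations.

1. Perform the moves, if any, that are needed for (14).
2. Project off all words before level $j$.
3. Go through the groups $B'$ of level $j$ in increasing order. Remove the component in $W_{B'}$ by the moves already constructed for that component.
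4. Project off $H_B$.

All these moves use words before $B$, so their combined effect is exactly the projection off $H_B$. When $B'$ is reached in the third operation, the component in $H_{B'}$ is zero. The moves for $B'$ therefore remove the component in $W_{B'}$ and leave the rest unchanged. By (14), the third operation has length at least $\lambda_j\Theta|\delta^{(s)}|$.

After the last sweep, one more move takes the vector to $0$. By (10), we may take
$$\lambda_{j+1}=\Lambda\lambda_j,\qquad\Lambda=c\sqrt m\,\Theta.$$
The vector $y=\sum_{l\in B}\tilde x_l$ has norm at most $\sqrt{2m}$ and satisfies $\sum_{l\in B}|f_l\cdot y|=m$. Starting from it in the last level, we conclude that
$$L\ge c\,\Lambda^{J-1}\qquad\text{if }J\ge1.\tag{20}$$

Let $K$ be a large constant. Each row of the following table, with sizes rounded up as required, satisfies the conditions of its transfer and gives $\Lambda\ge2$.

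| Rule | Transfer | $m$ | $M$ | Restriction | Order of $p'/M$ |
|---|---|---|---|---|---|
| either | (15) | $1$ | $Kn^{1/2}$ | none | $p/n^{1/2}$ |
| either | (19) | $1$ | $Kn^2/p^2$ | $p\ge Kn^{3/4}$ | $p^3/n^2$ |
| original | (15) | $Kn^{1/3}$ | $C_0m$ | none | $p/n^{1/3}$ |
| original | (19) | $Kn/p$ | $m$ | $p\ge Kn^{2/3}$ | $p^2/n$ |

Where a restriction fails, the entry in the last column is at most a constant times the entry above it. Where $J=0$, we use $L\ge1$. This proves the lower bounds in (2) and (3).

For $p=\lfloor\alpha n\rfloor$, use (19) with $m=1$ and a constant $M$ so large that $\Lambda=c\sqrt M\ge(M+6)^{1/2-\vartheta}$. The number of moves at level $j$ obeys $\nu_{j+1}\le M\nu_j+6$, so $\nu_j\le(M+6)^{j-1}$. By (8), for every $j\le J$ there is a path of at most $C_\vartheta n^5(M+6)^{j-1}$ steps with length at least $c\Lambda^{j-1}$.

Since $J$ is proportional to $n$, we obtain $\sqrt nR_t\ge c_\vartheta(t/n^5)^{1/2-\vartheta}$ for $t\le e^{c_\vartheta n}$. For $t\le C_\vartheta n^5$ this already follows from $\sqrt nR_t\ge1$. On the other hand, a step (1) increases $|w|^2$ by $|x_l|^{-2}-(u_l\cdot w)^2\le C/n$. Together these statements give (4).

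## 4. The upper bounds

### 4.1. A determinant bound

Meany [14] bounded the contraction in a single sweep by a determinant. We need a bound of this type for the length of an arbitrary path.

Take any finite family of unit vectors. For a subspace $S$ spanned by some of them, let $D(S)$ be the least volume of a basis of $S$ chosen from the family, with $D(\{0\})=1$. Put $K(S)=16^{\dim S}/D(S)\ge1$. Consider a path of length $\ell$ that starts at $v_0\in S$ and whose normals span $S$. We show by induction on $k=\dim S$ that
$$|v_0|\le K(S)\sqrt\Delta,\qquad\ell\,|v_0|\le K(S)\,\Delta.\tag{21}$$
For $k=0$ there is nothing to prove.

First let the path consist of a block spanning a subspace $S'$ of dimension $k-1$, together with one further step before or after it. Let that step have normal $u$ and length $\delta$. Put $\sigma=\operatorname{dist}(u,S')$ and $K'=K(S')$. Then $D(S)\le\sigma D(S')$, so $K'/\sigma\le K(S)/16$.

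At the start of the block write the vector as $y+z$, with $y\in S'$ and $z\perp S'$. By induction, the length $\ell'$ and loss $\Delta'$ of the block satisfy
$$|y|\le K'\sqrt{\Delta'},\qquad\ell'|y|\le K'\Delta',\qquad\ell'\le K'\sqrt{\Delta'},$$
the last because $\Delta'\le|y|^2$.

If the extra step comes last, then $\sigma|z|\le\delta+|y|$. If it comes first, then $u\cdot(y+z)=0$, whence $\sigma|z|\le|y|$. In both cases $\sigma|v_0|\le\delta+2|y|$. With $\Delta=\Delta'+\delta^2$ we get
$$\sigma|v_0|\le3K'\sqrt\Delta,\qquad\sigma|v_0|(\ell'+\delta)\le K'\big(\delta^2+2\Delta'+3\delta\sqrt{\Delta'}\big)\le4K'\Delta.$$
In particular, the length of such a path is at most $K(S)/2$ times the decrease of $|v|$ along it.

Now cut a general path greedily into shortest segments that span $S$. Cover any remainder by the shortest final segment that spans $S$. All these segments have the form just treated. The first of them gives the first inequality of (21). Adding their lengths gives $\ell\le K(S)(|v_0|-|v_{\rm end}|)$, which implies the second. We conclude that
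$$L\le\max_S\,16^{\dim S}/D(S).\tag{22}$$

For typical words, (7) gives $D(S)\ge c^{\,p}$. This proves the upper bound $Cp$ in (2) and (3).

### 4.2. A path through nearly orthogonal words

Let the Gram matrix of the $u_l$ be $I+E$. Suppose that
$$\|E\|\le q,\qquad|E_{kl}|\le\chi,\qquad Q:=4q(1+\log_2p)\le\tfrac12.$$
Consider a path of $T$ steps that uses exactly the set $S$ of words. Call $r_l=u_l\cdot v$ the *residual*, and let $h_l(t)$ be the sum of the steps $\delta$ made with word $l$ up to time $t$. Then $r(t)=r(0)-(I+E)h(t)$.

Let $K$ be the least number such that, on every time interval, the increment of $h$ has norm at most $K$ times the square root of the loss on that interval. Inequalities of this form were introduced by Sakai [15]. To bound $K$, we use the dyadic argument of Rademacher and Menshov.

Assign a time $t_l$ to every word, and sort these times. Each difference $h(t_l)-h(0)$ is a sum of increments over dyadic blocks of the sorted list, with at most one block of each size. The blocks of one size are disjoint. Their contribution to the vector with entries $E_l\cdot(h(t_l)-h(0))$, where $E_l$ is row $l$, thus has squared norm at most $q^2K^2\Delta$. Summing over the sizes gives
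$$\Big(\sum_l\big[E_l\cdot(h(t_l)-h(0))\big]^2\Big)^{1/2}\le\tfrac14QK\sqrt\Delta.\tag{23}$$
The same holds with $h(T)$ in place of $h(0)$.

For $l\in S$, let $t_l^-$ and $t_l^+$ be the times of its first and last step. The residual $r_l$ vanishes at both. Hence
$$h_l(T)=h_l(t_l^-)-E_l\cdot\big(h(t_l^+)-h(t_l^-)\big),$$
where $h_l(t_l^-)$ is a single step. By (23), $|h(T)|\le(1+QK/2)\sqrt\Delta$. The argument applies to every subinterval as well. So $K\le1+QK/2$, and therefore $K\le4/3$.

Furthermore, $r_l(T)=-E_l\cdot(h(T)-h(t_l^+))$ for $l\in S$, whereas $r_l(T)=r_l(0)-E_l\cdot h(T)$ for $l\notin S$. The loss is at most $|P_Sv_0|^2\le|r_S(0)|^2/(1-q)$, where $r_S$ is $r$ with the entries outside $S$ set to zero. Another use of (23) yields
$$r(T)=r_{S^c}(0)+e,\qquad|e|\le Q\,|r_S(0)|.\tag{24}$$
However long the path, it erases the residual on the words it uses, up to a relative error $Q$.

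### 4.3. The centred rule

Let $m\ge1$ now be an integer with
$$m\chi+3\sqrt m\,Q^2\le\tfrac12.\tag{25}$$
Let $L_k$ be the supremum of length divided by $|r_{\mathcal A}(0)|$, over all sets $\mathcal A$ of $k$ words and all paths with words from $\mathcal A$. For $k\le m$, each step lowers $\|r_{\mathcal A}\|_1$ by at least $(1-m\chi)|\delta|\ge|\delta|/2$. Thus $L_k\le2\sqrt m$.

For $k>m$, restrict all residuals to $\mathcal A$. Cut the path into *windows*, each of which uses exactly $k-m$ different words; extend the last window if necessary. Define the *cost* of a window with word set $S$ as the value of $|r_S|$ at its start. The length of the path is at most $L_{k-m}$ times the total cost.

Fix a bound on the number of windows, and let $\Gamma(b)$ be the supremum of the total cost from the initial residual $b$. The residual evolves linearly, so $\Gamma$ is a finite seminorm. Let $\Gamma_2$ be its maximum on Euclidean unit vectors, and $\Gamma_1$ its maximum on coordinate vectors.

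Denote by $[b]$ the sum of the $m$ largest $|b_l|$. The first window omits only $m$ words, so (24) gives
$$\Gamma(b)\le(1+Q\Gamma_2)|b|+\Gamma_1[b].\tag{26}$$
Since $[b]\le\sqrt m|b|$ and $Q\le1/2$, it follows that $\Gamma_2\le2+2\sqrt m\,\Gamma_1$.

Next let the initial residual be the $l$th coordinate vector. Nothing happens until word $l$ is used. That step replaces the residual by minus the $l$th column of $E$, which has norm at most $q$ and entries of modulus at most $\chi$. Apply (24) to the rest of this window. The window costs $1$, and it leaves a residual $b$ with
$$|b|\le Q,\qquad[b]\le m\chi+\sqrt m\,Q^2 .$$
Inserting this in (26), and using the bound on $\Gamma_2$ and (25), we find
$$\Gamma_1\le1+Q+Q^2\Gamma_2+(m\chi+\sqrt mQ^2)\Gamma_1\le2+\tfrac12\Gamma_1.$$
Hence $\Gamma_1\le4$ and $\Gamma_2\le10\sqrt m$, whatever the number of windows. So $L_k\le10\sqrt m\,L_{k-m}$. As $|r(0)|\le2|v_0|$, we arrive at
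$$L\le2\,(10\sqrt m)^{\lceil p/m\rceil}.\tag{27}$$

We apply this to centred words. Adding words cannot decrease $L$, so we may assume $p\ge\sqrt n$.

Suppose first that $p\le c_2n/\log^2n$, with $c_2$ a small constant. The net argument of section 3.1 and Hoeffding's inequality typically allow $q=C\sqrt{p/n}$ and $\chi=C\sqrt{\log n/n}$. The integer
$$m=\big\lfloor\min\{1/(4\chi),\ 1/(144Q^4)\}\big\rfloor$$
is then positive and satisfies (25). By (27),
$$\log L\le C(1+p\chi+pQ^4)\log n\le C(1+\Phi)\log^5n.$$
For larger $p$ we have $p\le C\Phi\log^4n$, and the bound of section 4.1 suffices. This completes the proof of the theorem.

The two terms in (25) correspond to the two transfers of section 3. The term $m\chi$ is the counterpart of (15), and the term $\sqrt m\,Q^2$ is that of (19).

### 4.4. Noise in all bits

The determinant bound also gives the extreme size of the fluctuations in the random training of [1]. There every bit is flipped independently with a probability $b\in(0,1)$. We take the original global rule, with no change when the input is zero. Let $R^*$ be the analogue of $R$ for the family of all nonzero binary vectors.

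Independent integer vectors span a volume of at least $1$, so $D(S)\ge n^{-n/2}$. By (6) and (22), $R^*\le(16\sqrt n)^n$.

Conversely, Alon and Vũ [16] proved that some invertible binary $n\times n$ matrix $X$ has an entry of modulus $n^{(1/2+o(1))n}$ in its inverse. Let $\tau$ be the vector of signs of the corresponding row of $X^{-1}$. Cyclic training on the rows of $X$ with these signs converges to $X^{-1}\tau$, whose norm is at least that entry.

Finally, suppose that a training sequence takes $0$ to $w$. From any other starting point, this sequence and the one with all signs reversed end at $w'+w$ and $w'-w$, for some $w'$. One of these has norm at least $|w|$. Both sequences have a fixed positive probability, so this norm is reached infinitely often. Almost surely, therefore,
$$\limsup_{t\to\infty}|w(t)|=R^*=n^{(1/2+o(1))n}.\tag{28}$$
This describes the extreme range of the weights, and says nothing about their size at a typical time.

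## 5. Conclusions

The stability found in [1] for random training extends to arbitrary training only with very large constants. For $\lfloor\alpha n\rfloor$ typical words, errors in a single bit, coordinated with the order of presentation, can drive the weights of a neuron to $e^{\Theta(n)}$, and no further. Up to a polynomial factor in $n$, the growth can nearly keep pace with the bound $\sqrt t$ for an exponentially long time.

Subtracting the mean activity is a provable improvement at lower loads. Its extent is given by (3): under the same adversarial training, the exponent is $p/n^{1/2}+p^3/n^2$ up to logarithmic factors, once $p/\sqrt n$ is large.

For the original rule with $p=o(n)$, the two bounds in (2) do not match. Whether $p/n^{1/3}+p^2/n$ is the true exponent there remains open.

## References

[1] Heerema M and van Leeuwen W A 2000 A recurrent neural network with ever changing synapses, arXiv:cond-mat/0002360

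[2] Heerema M and van Leeuwen W A 1999 Derivation of Hebb's rule, arXiv:cond-mat/9901264

[3] van Leeuwen W A and Wemmenhove B 2002 Learning by a neural net in a noisy environment: the pseudo-inverse solution revisited, arXiv:cond-mat/0205550

[4] Kaczmarz S 1937 Angenäherte Auflösung von Systemen linearer Gleichungen, *Bull. Int. Acad. Polon. Sci. Lett.* A **35** 355

[5] Aharoni R, Duchet P and Wajnryb B 1984 Successive projections on hyperplanes, *J. Math. Anal. Appl.* **103** 134

[6] Meshulam R 1996 On products of projections, *Discrete Math.* **154** 307

[7] Bauschke H H and Tung T T, On a result by Meshulam, arXiv:2506.22553; see also arXiv:2602.00544

[8] Güntürk C S and Thao N T 2019 Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements, arXiv:1901.07516

[9] Tsodyks M V and Feigel'man M V 1988 The enhanced storage capacity in neural networks with low activity level, *Europhys. Lett.* **6** 101

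[10] Vershynin R 2018 *High-Dimensional Probability* (Cambridge University Press)

[11] O'Donnell R 2014 *Analysis of Boolean Functions* (Cambridge University Press)

[12] Chazelle B 2011 The total s-energy of a multiagent system, *SIAM J. Control Optim.* **49** 1680

[13] Sun R and Ye Y 2021 Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version, *Math. Program.* **185** 487

[14] Meany R K 1969 A matrix inequality, *SIAM J. Numer. Anal.* **6** 104

[15] Sakai M 1995 Strong convergence of infinite products of orthogonal projections in Hilbert space, *Appl. Anal.* **59** 109

[16] Alon N and Vũ V H 1997 Anti-Hadamard matrices, coin weighing, threshold gates and indecomposable hypergraphs, *J. Combin. Theory* A **79** 133
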